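\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{Trace}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\parbox{0.93\textwidth}{#1}}\end{center}}

\title{First-Order Algorithms for the A-Optimal Experimental Design Problem:\\ Complexity Bounds That Do Not Depend on the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give Frank--Wolfe type algorithms for A-optimal design on $m$ points in $\R^n$ whose iteration counts are bounded in terms of $n$ and the accuracy $\eps$ alone. The bounds of Ahipa\c{s}ao\u{g}lu are proportional to a constant $\omega\ge n$ that depends on the data and the iterates. Our first algorithm finds an $\eps$-primal feasible design with $O(n/\eps)$ support points in $O(n\ln\ln n+n/\eps)$ iterations of cost $O(mn)$. The term $n/\eps$ is optimal for $\eps\ge1/n$. Our second algorithm satisfies the two-sided approximate optimality conditions after a further $O(n\Lambda^2/\eps)$ iterations and $O(\Lambda)$ rescaling steps, where $\Lambda=\min\{\ln(2\omega/n),\,n\ln(n/\eps)\}$. We also show that the classical away-step method has no data-independent bound, even for four points in $\R^3$.
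\end{abstract}

\section{A-Optimal Experimental Design}

An experiment at a point $x\in\R^n$ returns a noisy value of $x^\top\vartheta$, where the parameter $\vartheta$ is unknown and the errors are uncorrelated with mean zero and equal variance. The available points $x_1,\dots,x_m$ are nonzero and span $\R^n$. A weight vector $w\in\R^m_+$ has \emph{mass} $|w|=\sum_jw_j$ and \emph{information matrix}
\[
M(w)=\sum_{j=1}^m w_jx_jx_j^\top .
\]

\begin{definition}
A vector $w\ge0$ is \emph{admissible} if $M(w)\succ0$. Its \emph{support} is $\{j:w_j>0\}$. A \emph{design} is an admissible vector of mass one.
\end{definition}

If the experiments are allocated in the proportions $u$, the total variance of the least-squares estimator is proportional to $T(u):=\tr M(u)^{-1}$. The A-optimal design problem is
\[
(\mathcal D)\qquad T^*=\min\{T(u): u\text{ is a design}\}.
\]

Throughout, $n\ge3$ and $0<\eps\le1$, and all constants in $O(\cdot)$ are absolute. We work in exact real arithmetic with square roots and logarithms. Eigendecompositions of symmetric $n\times n$ matrices are counted separately.

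\section{Duality and Optimality Conditions}

For admissible $w$ put
\[
\alpha_j(w)=\|M(w)^{-1}x_j\|^2,\qquad \omega_j(w)=x_j^\top M(w)^{-1}x_j .
\]
These are the partial derivatives of $-T$ and of $\ln\det M$. They satisfy
\begin{equation}\label{eq:sums}
\sum_jw_j\alpha_j(w)=T(w),\qquad \sum_jw_j\omega_j(w)=n,\qquad w_j\omega_j(w)\le1 .
\end{equation}
If $r=1+\lambda\omega_j(w)>0$, then $M(w+\lambda e_j)\succ0$ and
\begin{equation}\label{eq:rank1}
T(w+\lambda e_j)=T(w)-\lambda\alpha_j(w)/r,\qquad \det M(w+\lambda e_j)=r\det M(w).
\end{equation}
The design $u=w/|w|$ has $T(u)=|w|T(w)$, $\alpha_j(u)=|w|^2\alpha_j(w)$ and $\omega_j(u)=|w|\omega_j(w)$.

An \emph{iteration} changes one weight. After normalization it is a Frank--Wolfe step towards or away from a vertex of the simplex. The Sherman--Morrison formula updates $M^{-1}$ and all $\alpha_j$ and $\omega_j$ in $O(mn)$ operations.

A design $u$ is optimal exactly when $\alpha_j(u)\le T(u)$ for all $j$, with equality on the support \cite{Puk}. We use the two relaxations of this condition studied in \cite{Ahi}.

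\begin{definition}
A design $u$ is \emph{$\eps$-primal feasible} if $\alpha_j(u)\le(1+\eps)T(u)$ for all $j$. It is \emph{$\eps$-approximate optimal} if, in addition, $\alpha_j(u)\ge(1-\eps)T(u)$ on its support.
\end{definition}

\begin{lemma}[Weak Duality]\label{lem:dual}
For every admissible $w$ and every $n\times n$ matrix $Y$,
\[
(\tr Y)^2\le T(w)\sum_jw_j\|Yx_j\|^2 .
\]
Consequently $T(w)^2\le T^*\max_j\alpha_j(w)$, and every $\eps$-primal feasible design has $T(u)\le(1+\eps)T^*$.
\end{lemma}
\begin{proof}
Apply the Cauchy--Schwarz inequality to $YM(w)^{1/2}$ and $M(w)^{-1/2}$. For the consequences, use the inequality at an optimal design with $Y=M(w)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:D}
For admissible $w,v$ let $Y=M(w)^{-1}-M(v)^{-1}$ and $D(w,v)=\tr(YM(w)Y)$. Then
\begin{gather}
T(w)=T(v)-\alpha(v)^\top(w-v)+D(w,v),\label{eq:breg}\\
\Big|\sqrt{\alpha_j(w)}-\sqrt{\alpha_j(v)}\Big|\le\sqrt{\omega_j(w)D(w,v)}.\label{eq:move}
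\end{gather}
\end{lemma}
\begin{proof}
Expanding gives $D(w,v)=T(w)-2T(v)+\alpha(v)^\top w$, which is \eqref{eq:breg} by \eqref{eq:sums}. The left side of \eqref{eq:move} is at most $\|Yx_j\|\le\|YM(w)^{1/2}\|_F\,\|M(w)^{-1/2}x_j\|$.
\end{proof}

\begin{remark}\label{rem:back}
These facts are standard. The two-sided condition can be read as a backward error bound. Let $u$ be $\eps$-approximate optimal with $\eps<1$. Put $c_j=\alpha_j(u)/T(u)$ on the support and $c_j=1+\eps$ elsewhere. Then $(c_ju_j)_j$ is exactly optimal for the points $x_j/\sqrt{c_j}$. A small objective gap does not imply the two-sided condition, since that condition also constrains points of arbitrarily small weight.
\end{remark}

\section{Existing Algorithms}

Vertex-direction methods for optimal design go back to Fedorov and Wynn; see \cite{Fed}. For the D-criterion, the work of Khachiyan \cite{Kha}, Kumar and Y{\i}ld{\i}r{\i}m \cite{KY}, and Todd and Y{\i}ld{\i}r{\i}m \cite{TY} leads to $O(n\ln\ln n+n/\eps)$ iterations on every data set \cite{Todd}. Zhao and Freund \cite{ZF} extended this theory to logarithmically homogeneous barriers. Linear and faster rates are known with data-dependent constants \cite{AST,Zhao,Li}. The D-criterion is invariant under linear changes of coordinates, whereas the A-criterion is not.

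The closest earlier work is that of Ahipa\c{s}ao\u{g}lu \cite{Ahi}, who analysed the Frank--Wolfe method for $(\mathcal D)$ with and without away steps. She assumes that all iterates satisfy $\omega_j(u)\le\omega$. With this constant made explicit, her main result \cite[Lemma 10]{Ahi} gives
\[
O\big(\omega\ln n+\omega/\eps\big)
\]
iterations and support points, for either notion of approximate solution. She also proves local linear convergence, with further data-dependent constants. By \eqref{eq:sums}, $\omega\ge n$. Hendrych, Besan\c{c}on and Pokutta \cite{HBP} later obtained Frank--Wolfe guarantees for the A-criterion from local smoothness and generalized self-concordance. Their constants also depend on the data.

Multiplicative algorithms update all weights, at a cost of $O(mn^2)$ per iteration. See \cite{Yu,Zhao2} for their monotonicity under the A-criterion, and \cite{CCLY,CL} for rates under the D-criterion and related logarithmically homogeneous objectives. Conic and interior-point methods \cite{Sag,LP} reach a small objective gap. Rounding and local search give designs with $O(n/\eps)$ points and objective at most $(1+\eps)T^*$ in polynomial time \cite{NST,MSTX,LZ}. Those guarantees concern the objective value rather than the optimality conditions.

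We remove the assumption of \cite{Ahi} for both notions of solution. For $\eps$-primal feasibility, $\omega$ is replaced by its least possible value $n$ (Theorem~\ref{thm:one}). For $\eps$-approximate optimality, it is replaced by the smaller of $n\ln^2(2\omega/n)$ and $n^3\ln^2(n/\eps)$ (Theorem~\ref{thm:two}). The first of these is always $O(\omega)$, and the second does not involve the data. We know of no earlier data-independent polynomial bound for the two-sided conditions.

\section{A Regularized Design Problem}

A step on index $j$ gains little in $T$ when $\omega_j$ is large, but it still changes $\ln\det M$ appreciably. We therefore measure progress by
\[
F_\mu(w)=T(w)+|w|-\mu\ln\det M(w),\qquad \mu>0 .
\]
Its partial derivatives are $1-\alpha_j-\mu\omega_j$. We allow them an error that grows with $\omega_j$.

\begin{definition}
An admissible $w$ is \emph{$(\mu,\eta)$-centered} if
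\begin{align}
\alpha_j(w)+\tfrac12\mu\omega_j(w)&\le1+\eta\quad\text{for all }j,\label{eq:C1}\\
\alpha_j(w)+\tfrac32\mu\omega_j(w)&\ge1-\eta\quad\text{whenever }w_j>0.\label{eq:C2}
\end{align}
An admissible $v$ is \emph{$(\mu,\eta)$-warm} if
\[
\alpha_j(v)+\mu\omega_j(v)\le1+\eta\ \text{ for all }j,\qquad \sum_jv_j\big(1-\eta-\alpha_j(v)\big)_+\le3n\mu .
\]
\end{definition}

By \eqref{eq:sums}, a $(2\mu,\eta)$-centered vector is $(\mu,\eta)$-warm.

\begin{lemma}\label{lem:warm}
If $v$ is $(\mu,\eta)$-warm, then every admissible $w$ satisfies
\[
F_\mu(w)+\eta\|w-v\|_1\ge F_\mu(v)+D(w,v)-3n\mu .
\]
\end{lemma}
\begin{proof}
Let $d=w-v$. By \eqref{eq:breg} and the concavity of $\ln\det$, the left side is at least
\[
F_\mu(v)+D(w,v)+\sum_j\Big[d_j\big(1-\alpha_j(v)-\mu\omega_j(v)\big)+\eta|d_j|\Big].
\]
A term with $d_j\ge0$ is nonnegative. A term with $d_j<0$ is at least $-v_j(1-\eta-\alpha_j(v))_+$, because $|d_j|\le v_j$.
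\end{proof}

Both algorithms use the following procedure, with $0\le\gamma\le1/2$ and $0<\delta\le1$.

\algbox{\textbf{Procedure} $\mathrm{Center}(v,\mu,\gamma,\delta)$\\[2pt]
\textbf{Step 0.} Set $w=v$.\\
\textbf{Step 1.} If $w$ is $(\mu,\gamma+\delta)$-centered, return $w$. Otherwise choose any violating index $j$. Put $c=1+\gamma$ if $j$ violates \eqref{eq:C1}, and $c=1-\gamma$ if it violates \eqref{eq:C2}.\\
\textbf{Step 2.} Let $r$ be the positive root of $cr^2=\mu\omega_j(w)r+\alpha_j(w)$. Replace $w_j$ by $\max\{0,\,w_j+(r-1)/\omega_j(w)\}$ and go to Step 1.}

An iteration that sets a weight to zero is a \emph{drop step}. All others are \emph{full steps}. The number of drop steps is at most the initial support size plus the number of full steps. The potential of the call is
\[
\Psi(w)=F_\mu(w)+\gamma\|w-v\|_1 .
\]

\begin{lemma}\label{lem:step}
Steps 1 and 2 preserve admissibility and never increase $\Psi$. A full step decreases $\Psi$ by at least $\delta\mu/7$.
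\end{lemma}
\begin{proof}
We omit the argument $w$. On $\lambda>-1/\omega_j$ consider the concave function
\[
h(\lambda)=\frac{\lambda\alpha_j}{1+\lambda\omega_j}+\mu\ln(1+\lambda\omega_j)-c\lambda .
\]
It has $h(0)=0$, and its maximizer is $\lambda^*=(r-1)/\omega_j$. Put $\beta=\alpha_j+\mu\omega_j$, so that $h'(0)=\beta-c$. This is positive if $j$ violates \eqref{eq:C1} and negative if $j$ violates \eqref{eq:C2}. In both cases
\[
g:=|\beta-c|>\delta+\tfrac12\mu\omega_j .
\]
The step $\lambda$ actually taken lies between $0$ and $\lambda^*$, so $c\lambda=\lambda+\gamma|\lambda|$. By \eqref{eq:rank1}, the new vector is admissible and $\Psi$ decreases by at least $h(\lambda)\ge0$.

A full step has $\lambda=\lambda^*$. Use $\ln(1+\xi)\ge\xi/(1+\xi)$ and test $h$ at $1+\lambda\omega_j=\sqrt{\beta/c}$. Since $c\le3/2$, this gives
\[
\omega_jh(\lambda^*)\ge\big(\sqrt\beta-\sqrt c\big)^2\ge\frac{g^2}{2(\beta+c)}\ge\frac{g^2}{6+2g}.
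\]
Finally, $g^2\ge2\delta\mu\omega_j$ and $g^2\ge g\delta\mu\omega_j/2$. Hence $(6+2g)\delta\mu\omega_j\le7g^2$.
\end{proof}

\section{Algorithms and Analysis}

We begin with weights that are within a constant factor of optimal for both the D-criterion and the A-criterion. The construction combines the initialization of \cite{KY}, determinant exchanges \cite{Fed,MSTX,BMV}, and the counting argument of \cite{Kha}.

\begin{lemma}\label{lem:init}
In $O(n\ln\ln n)$ iterations one can find admissible vectors $q$ and $w^0$, each with at most $6n$ support points, such that for all $j$
\[
|q|=2n,\quad \omega_j(q)\le3,\qquad |w^0|=T(w^0)=:\sigma,\quad T^*\le\sigma^2\le6T^*,\quad \omega_j(w^0)\le18n/\sigma .
\]
\end{lemma}
\begin{proof}
Choose $n$ points in turn, each at maximal distance $d_i$ from the span of its predecessors. This costs $O(mn^2)$ operations, which we count as $n$ iterations. Let $q$ give each chosen point weight $2$, so that $\det M(q)=\prod_i2d_i^2$. In the Gram--Schmidt basis of the chosen points, the $i$th coordinate of every $x_j$ is at most $d_i$ in absolute value. Hadamard's inequality therefore gives
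\[
\Delta:=\max_{|q'|=2n}\ln\det M(q')-\ln\det M(q)\le n\ln n .
\]

Let $\kappa=\max_j\omega_j(q)$. The arithmetic--geometric mean inequality for the eigenvalues of $M(q)^{-1}M(q')$ gives $\Delta\le n\ln(2\kappa)$ for any admissible $q$ of mass $2n$. While $\kappa>3$, add a unit of weight at a maximizing index. By \eqref{eq:sums}, some support point now has $\omega_i<1/2$; remove a unit from it. By \eqref{eq:rank1}, this exchange lowers $\Delta$ by at least
\[
\ln\frac{1+\kappa}2\ge\max\Big\{\ln2,\ \frac13\ln(2\kappa)\Big\}\ge\max\Big\{\ln2,\ \frac{\Delta}{3n}\Big\}.
\]
Thus $\Delta\le n$ after $\lceil3n\ln\ln n\rceil$ exchanges, and at most $n/\ln2$ more can follow. This defines $q$.

Starting from $q$, add a unit of weight at an index maximizing $\alpha_j$, and do so $4n$ times. All $\omega_j$ remain at most $3$. By \eqref{eq:rank1} and Lemma~\ref{lem:dual}, each addition lowers $T$ by at least $T^2/(4T^*)$, and so raises $1/T$ by at least $1/(4T^*)$. The result has mass $6n$ and $T\le T^*/n$. Let $w^0$ be the multiple of it with $|w^0|=T(w^0)$. The product $|w|T(w)$ is invariant under scaling and is at least $T^*$, so the claims follow.
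\end{proof}

We keep $q$, $w^0$ and $\sigma$ fixed from now on. If $\mu\le\sigma/(32n)$, then $\mu\omega_j(w^0)\le9/16$. Linearizing $\ln\det$ at $w^0$ then gives
\begin{equation}\label{eq:lowF}
F_\mu(w)\ge F_\mu(w^0)-2\sigma+\tfrac7{16}|w|\qquad\text{for all admissible }w .
\end{equation}

\begin{lemma}\label{lem:mass}
Let $w$ be $(\mu,\eta)$-centered, with $\eta\le1/8$ and $\nu:=n\mu/\sigma\le1/32$. Then $\sigma/3\le|w|\le2\sigma$, and $u=w/|w|$ satisfies
\[
\max_j\frac{\alpha_j(u)}{T(u)}\le\frac{1+\eta}{1-\eta-5\nu}\le2 .
\]
\end{lemma}
\begin{proof}
All $\alpha_j(w)$ are at most $9/8$. Hence $\sigma^2/6\le|w|T(w)\le\frac98|w|^2$, and $|w|\ge\sigma/3$. Summing \eqref{eq:C2} with weights $w_j$, and using Lemma~\ref{lem:dual}, gives
\[
(1-\eta)|w|-\tfrac32\nu\sigma\le T(w)\le\sqrt{9T^*/8}\le\tfrac98\sigma .
\]
So $|w|\le2\sigma$ and $T(w)/|w|\ge1-\eta-5\nu$. It remains to note that $\alpha_j(u)/T(u)=\alpha_j(w)|w|/T(w)$.
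\end{proof}

\algbox{\textbf{Algorithm 1}\\[2pt]
\textbf{Input:} $x_1,\dots,x_m$ and $\eps$.\\
\textbf{Step 0.} Set $w=w^0$ and $\eta=1/32$.\\
\textbf{Step 1.} Set $\mu=\eta\sigma/n$. Replace $w$ by $\mathrm{Center}(w,\mu,0,\eta)$.\\
\textbf{Step 2.} If $\eta\le\eps/32$, stop with $w/|w|$. Otherwise halve $\eta$ and go to Step 1.}

\begin{theorem}\label{thm:one}
On every data set, Algorithm 1 returns an $\eps$-primal feasible design with $O(n/\eps)$ support points after $O(n\ln\ln n+n/\eps)$ iterations.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:step} and \eqref{eq:lowF}, every call terminates, and the first takes $O(n)$ full steps. A later call with parameters $\mu,\eta$ starts from a $(2\mu,2\eta)$-centered vector $v$, which is $(\mu,2\eta)$-warm. If the call returns $w$, Lemmas~\ref{lem:warm} and~\ref{lem:mass} give
\[
F_\mu(v)-F_\mu(w)\le3n\mu+2\eta(|v|+|w|)\le3n\mu+8\eta\sigma=11n\mu .
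\]
It therefore takes at most $77n/\eta$ full steps. The last $\eta$ exceeds $\eps/64$, so there are $O(n/\eps)$ full steps in all. This also bounds the support size and the number of drop steps. Lemma~\ref{lem:mass} with $\nu=\eta\le\eps/32$ gives
\[
\max_j\frac{\alpha_j(u)}{T(u)}\le\frac{1+\eta}{1-6\eta}\le1+9\eta\le1+\eps . \qedhere
\]
\end{proof}

For the two-sided conditions, $\mu\omega_j$ must become small on the whole support. Repeated halving of $\mu$ gives no data-independent bound for this. We add a step that shrinks all small weights together.

Let $w$ be admissible and let $\mu,\theta>0$. Call $j$ \emph{heavy} if $w_j\ge\mu/\theta$, and \emph{light} otherwise. Write $w=a+b$, where $a$ holds the heavy weights and $b$ the light ones. One eigendecomposition gives a basis $y_1,\dots,y_n$, orthonormal for the inner product defined by $M(w)$, with
\[
M(a)y_i=\pi_iM(w)y_i,\qquad 0\le\pi_i\le1 .
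\]
The \emph{rescaling step} computes
\begin{equation}\label{eq:rescale}
s=\max_i\Big((1-\pi_i)\|y_i\|\sqrt{n/(\theta\mu)}-\pi_i\Big)_+,\qquad t=\frac s{1+s},\qquad v=a+tb .
\end{equation}

\algbox{\textbf{Algorithm 2}\\[2pt]
\textbf{Input:} $x_1,\dots,x_m$ and $\eps$.\\
\textbf{Step 0.} Run Algorithm 1 and store its final $(w,\mu,\eta)$. Set $L=1$.\\
\textbf{Step 1.} Restore the stored $(w,\mu,\eta)$. Set $\delta=\eps/(32L)$ and $\theta=\delta^2/(100n)$.\\
\textbf{Step 2.} Perform the following \emph{round} $L$ times.\\
\hspace*{1.5em}(a) If $\alpha_j(w)\ge1-\eps/3$ on the support of $w$, stop with $w/|w|$.\\
\hspace*{1.5em}(b) Compute $t$ and $v$ from \eqref{eq:rescale}. If $t=0$, stop with $v/|v|$.\\
\hspace*{1.5em}(c) Put $\mu_+=t\mu/2$ and $w_+=\mathrm{Center}(v,\mu_+,\eta+2\delta,\delta)$.\\
\hspace*{3.1em}Replace $(w,\mu,\eta)$ by $(w_+,\mu_+,\eta+3\delta)$.\\
\textbf{Step 3.} Double $L$ and go to Step 1.}

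One execution of Step 2 is a \emph{pass}. A pass \emph{fails} if it completes all $L$ rounds. Within a pass, $\eta$ never exceeds $\eps/32+3L\delta=\eps/8$. Every round starts from a $(\mu,\eta)$-centered $w$, so that $\mu\omega_j(w)\le9/4$ for all $j$.

\begin{lemma}\label{lem:round}
If a round stops, its output is $\eps$-approximate optimal. Otherwise its call to $\mathrm{Center}$ takes at most $21n/\delta$ full steps, changes no heavy weight, and ends with $\|w_+-v\|_1\le3n\mu_+/\delta$.
\end{lemma}
\begin{proof}
We twice use the elementary implication
\begin{equation}\label{eq:sq}
\xi\le5/4,\quad \big|\sqrt{\xi'}-\sqrt\xi\big|\le\delta/6\quad\Longrightarrow\quad|\xi'-\xi|\le\delta/2 .
\end{equation}

\emph{Rescaling.} By \eqref{eq:rescale}, all $s+\pi_i$ are positive. Since $M(v)=tM(w)+(1-t)M(a)$, the vector $v$ is admissible, and
\[
M(w)^{-1}=\sum_iy_iy_i^\top,\qquad M(v)^{-1}=\sum_i\frac{1+s}{s+\pi_i}\,y_iy_i^\top .
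\]
The choice of $s$ gives
\[
D(w,v)=\sum_i\frac{(1-\pi_i)^2\|y_i\|^2}{(s+\pi_i)^2}\le\theta\mu .
\]
Thus $\omega_j(w)D(w,v)\le9\theta/4\le\delta^2/36$. By \eqref{eq:move} and \eqref{eq:sq},
\begin{equation}\label{eq:close}
|\alpha_j(v)-\alpha_j(w)|\le\delta/2\quad\text{for all }j .
\end{equation}
A heavy $j$ has $\mu\omega_j(w)\le\mu/w_j\le\theta$. Together with \eqref{eq:C1} and \eqref{eq:C2}, this gives
\begin{equation}\label{eq:heavy}
|\alpha_j(v)-1|\le\eta+\delta\quad\text{for heavy }j .
\end{equation}

\emph{Stopping.} If $t=0$, the support of $v$ consists of heavy indices. So in either stopping case, the vector to be normalized has $\alpha_j\le1+\eps/3$ everywhere and $\alpha_j\ge1-\eps/3$ on its support. By \eqref{eq:sums}, the ratio of $T$ to the mass lies between the same two bounds. Since $(1+\eps/3)/(1-\eps/3)\le1+\eps$, the normalized vector is $\eps$-approximate optimal.

\emph{Centering.} Let $t>0$. From $M(v)\succeq tM(w)$ we get $\mu_+\omega_j(v)\le\frac12\mu\omega_j(w)$, and hence $\alpha_j(v)+\mu_+\omega_j(v)\le1+\eta+\delta$. By \eqref{eq:C2}, \eqref{eq:close} and \eqref{eq:heavy},
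\[
\sum_jv_j\big(1-\eta-\delta-\alpha_j(v)\big)_+\le\sum_{j\text{ light}}tw_j\cdot\tfrac32\mu\omega_j(w)\le3n\mu_+ .
\]
Thus $v$ is $(\mu_+,\eta+\delta)$-warm. The call has $\gamma=\eta+2\delta$, so Lemma~\ref{lem:warm} gives
\begin{equation}\label{eq:energy}
\Psi(z)\ge\Psi(v)+D(z,v)+\delta\|z-v\|_1-3n\mu_+\qquad\text{for all admissible }z .
\end{equation}
With Lemma~\ref{lem:step}, this bounds the number of full steps and $\|w_+-v\|_1$ as claimed.

Finally, let $j$ be heavy, and let $z$ satisfy $\Psi(z)\le\Psi(v)$ and $z_j=w_j$. Then $\mu_+\omega_j(z)\le\theta/2$ and $D(z,v)\le3n\mu_+$, so $\omega_j(z)D(z,v)\le3n\theta/2\le\delta^2/36$. By \eqref{eq:move}, \eqref{eq:sq} and \eqref{eq:heavy}, $|\alpha_j(z)-1|\le\eta+3\delta/2$. Hence $j$ satisfies both centering inequalities with parameters $(\mu_+,\eta+3\delta)$. By induction it is never chosen.
\end{proof}

Since $\mu$ decreases, a heavy index stays heavy and keeps its weight for the rest of the pass. This allows us to charge each round to one of $n$ eigenvalues.

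\begin{lemma}\label{lem:count}
Suppose a pass fails, and all its iterates have at most $N$ support points. Put $P=6N/\theta$. Then $L\le n(1+12\log_2P)$.
\end{lemma}
\begin{proof}
Let $\bar w$ be the last vector of the pass, $\bar M=M(\bar w)$, and $Q=M(q)$. Fix a round, with its quantities $w,\mu,a,b,s,t$. We claim that
\begin{equation}\label{eq:claim}
Q^{-1}\bar M\ \text{ has an eigenvalue in }\ [\,t\mu P^{-6},\ \mu P^6\,].
\end{equation}

\emph{Matrix bounds.} Since $N\ge n$, we have $P\ge6n/\theta\ge32$. Write
\[
M=M(w)=A+E,\qquad \bar M=A+G,
\]
where $A=M(a)$, $E=M(b)$ and $G=M(\bar w-a)$. The heavy weights never change, so $\bar w-a\ge0$. Rescaling never adds mass. The barrier parameters of the calls in this and all later rounds sum to at most $t\mu$. Lemma~\ref{lem:round} therefore gives
\[
|b|\le N\mu/\theta=P\mu/6,\qquad |\bar w-a|\le t|b|+3nt\mu/\delta\le Pt\mu/3 .
\]
Lemma~\ref{lem:init} gives $x_jx_j^\top\preceq3Q$. Also $\tr(QM^{-1})=\sum_jq_j\omega_j(w)\le9n/(2\mu)$. Hence
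\begin{equation}\label{eq:order}
E\preceq P\mu Q,\qquad G\preceq Pt\mu Q,\qquad Q\preceq(P/\mu)M .
\end{equation}
Let $Y$ be $M^{-1}$ or $\bar M^{-1}$, so that $\|Yx_j\|^2\le2$ for all $j$. Apply Cauchy--Schwarz to $YEy=\sum_jb_j(x_j^\top y)Yx_j$, and likewise to $YGy$. For every $y$ we obtain
\begin{equation}\label{eq:force}
\|YEy\|^2\le P\mu\,y^\top Ey,\qquad \|YGy\|^2\le Pt\mu\,y^\top Gy .
\end{equation}

\emph{The direction that limits the rescaling.} The round did not stop, so $s\ge t>0$. Let $y=y_i$ and $\pi=\pi_i$ attain the maximum in \eqref{eq:rescale}, and put $\rho=1-\pi$. Then
\begin{equation}\label{eq:tight}
\rho\|y\|=(s+\pi)\sqrt{\theta\mu/n}\ge(t+\pi)\sqrt{\mu/P}.
\end{equation}
We have $Ay=\pi My$ and $Ey=\rho My$. Therefore $y^\top Ay=\pi$, $y^\top Ey=\rho$ and $\rho Ay=\pi Ey$. From $\rho y=M^{-1}Ey$ and \eqref{eq:force} we get $\rho\|y\|\le\sqrt{P\mu\rho}$. Comparison with \eqref{eq:tight} gives $\pi\le P\sqrt\rho$. As $\pi+\rho=1$, it follows that $\sqrt\rho\ge1/(2P)$.

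\emph{Proof of \eqref{eq:claim}.} Suppose the claim is false. Split $y=f+g$, where $f$ lies in the span of the eigenvectors of $Q^{-1}\bar M$ below the interval and $g$ in the span of those above it. The two parts are orthogonal for both $Q$ and $\bar M$. By \eqref{eq:order}, $y^\top Qy\le P/\mu$ and $y^\top\bar My=\pi+y^\top Gy\le2P^2$. Consequently
\[
f^\top\bar Mf\le tP^{-5},\qquad g^\top Qg\le2P^{-4}/\mu,\qquad g^\top Eg\le2P^{-3},\qquad g^\top Gg\le2tP^{-3}.
\]
Using $\sqrt\rho\ge1/(2P)$ and $P\ge32$, we find
\[
f^\top Ey=\rho-g^\top Ey\ge\rho-\sqrt{2P^{-3}\rho}\ge\rho/2 .
\]
Since $A\preceq\bar M$, this yields
\[
\pi\rho/2\le\pi f^\top Ey=\rho f^\top Ay\le\rho\sqrt{tP^{-5}\pi},
\]
and so $\pi\le4tP^{-5}$. Since $G\preceq\bar M$, we also have $y^\top Gy\le2f^\top Gf+2g^\top Gg\le6tP^{-3}$. Now
\[
\rho y=\rho\bar M^{-1}(A+G)y=\pi\bar M^{-1}Ey+\rho\bar M^{-1}Gy ,
\]
and \eqref{eq:force} gives
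\[
\rho\|y\|\le t\sqrt{\mu/P}\,\Big(4P^{-4}+\sqrt{6/P}\Big)<t\sqrt{\mu/P}.
\]
This contradicts \eqref{eq:tight} and proves \eqref{eq:claim}.

\emph{Counting.} Let $\mu_k$ be the parameter at the start of round $k$. The interval of that round is $[2\mu_{k+1}P^{-6},\mu_kP^6]$. If the intervals of rounds $k<l$ meet, then
\[
2\mu_{k+1}P^{-6}\le\mu_lP^6\le2^{k+1-l}\mu_{k+1}P^6 ,
\]
so $l-k\le12\log_2P$. Each of the $n$ eigenvalues thus lies in at most $1+12\log_2P$ of the $L$ intervals.
\end{proof}

\begin{theorem}\label{thm:two}
On every data set, Algorithm 2 returns an $\eps$-approximate optimal design. Let $\omega$ be the largest $\omega_j(u)$ over all $j$ and all $1$-primal feasible normalized iterates $u$, and let
\[
\Lambda=\min\{\ln(2\omega/n),\ n\ln(n/\eps)\}.
\]
The algorithm uses $O(n\ln\ln n+n\Lambda^2/\eps)$ iterations and $O(\Lambda)$ rescaling steps. Each rescaling costs one eigendecomposition and $O(mn^2)$ further operations. The output has $O(n\Lambda^2/\eps)$ support points.
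\end{theorem}
\begin{proof}
Correctness is part of Lemma~\ref{lem:round}. By that lemma and Theorem~\ref{thm:one}, a pass takes $O(nL^2/\eps)$ iterations, and its supports have size $N=O(nL^2/\eps)$. Thus $P=O(n^2L^4/\eps^3)$. If the pass fails, Lemma~\ref{lem:count} gives $L=O(n\ln(nL/\eps))$, and hence $L=O(n\ln(n/\eps))$. In particular the algorithm terminates.

At the start of round $k$ we have $\mu\le2^{1-k}\eps\sigma/(32n)$. By Lemma~\ref{lem:mass}, $w/|w|$ is $1$-primal feasible and $\omega_j(w)\le3\omega/\sigma$. If $2^{k-1}\ge\omega/n$, then \eqref{eq:C2} gives
\[
\alpha_j(w)\ge1-\eps/8-9\eps/64\ge1-\eps/3
\]
on the support, and the round stops. So a failed pass also has $L<1+\log_2(\omega/n)$.

The final value of $L$ is therefore $O(\Lambda)$. Summing over $L=1,2,4,\dots$ proves the bounds.
\end{proof}

\begin{remark}
The algorithm does not need to know $\omega$. This quantity is the constant of \cite{Ahi}, evaluated on some of our iterates. It has the a priori bound $\omega\le2\sqrt{T^*}\max_j\|x_j\|$, because a $1$-primal feasible $u$ satisfies $\omega_j(u)\le\|x_j\|\sqrt{\alpha_j(u)}$ and $\alpha_j(u)\le2T(u)\le4T^*$.
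\end{remark}

\begin{remark}
Several ideas above come from linear programming. Reducing a barrier parameter and recentering is standard path following. Treating large variables as settled goes back to Tardos \cite{Tar} and Orlin \cite{Orl}. Crossing a long straight part of a central path in one step is due to Vavasis and Ye \cite{VY}, and \eqref{eq:rescale} resembles the trust-region step of Lan, Monteiro and Tsuchiya \cite{LMT}; see also \cite{DMNV}. Data-independent approximation guarantees in a similar spirit are known for Forster transforms \cite{DTK}.
\end{remark}

\section{High-Accuracy Solutions}

The local convergence result of \cite{Ahi} is logarithmic in $1/\eps$, but its constants depend on the data. Lemma~\ref{lem:count} also yields a polylogarithmic bound without such constants. The price is an inner solver that is no longer of Frank--Wolfe type, so the next result is mainly of theoretical interest.

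\begin{theorem}\label{thm:three}
On every data set, an $\eps$-approximate optimal design can be computed with $O\big(m^3n(m+n^2)\ln^2(m/\eps)\big)$ operations and $O(n\ln(m/\eps))$ eigendecompositions.
\end{theorem}
\begin{proof}
We modify each call $\mathrm{Center}(v,\mu,\gamma,\delta)$ in Algorithms 1 and 2. Let $Z$ be the set of admissible vectors that agree with $v$ on the heavy indices. In Algorithm 1 no index is regarded as heavy. The sublevel sets of $\Psi$ in $Z$ are bounded, by \eqref{eq:lowF} or \eqref{eq:energy}. They are closed, because on bounded sets $\Psi\to\infty$ as $M$ becomes singular. So $\Psi$ has a minimizer $z^*$ on $Z$.

We have $\|z^*-v\|_1\le7n\mu/\delta$. In Algorithm 2 this follows from \eqref{eq:energy}. In Algorithm 1, \eqref{eq:lowF} gives $|z^*|\le5\sigma$, while $|v|\le2\sigma$ and $\sigma=n\mu/\delta$.

Raising a weight by $\lambda$ raises $\Psi$ by at most $2\lambda$. Hence $\Psi\le\Psi(z^*)+\delta\mu$ on the cube obtained from $z^*$ by raising each free coordinate by at most $\delta\mu/(2m)$. Run the central-cut ellipsoid method \cite{GLS} in the free coordinates, starting with the ball of radius $8n\mu/\delta$ about $v$. This ball contains the cube. If the center has a nonpositive coordinate, cut on that coordinate. Otherwise the center is admissible, and we cut with a subgradient of the convex function $\Psi$; a zero subgradient identifies a minimizer.

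Each cut costs $O(m^2+mn^2)$ operations and multiplies the volume by at most $e^{-1/(2m+2)}$. After $O(m^2\ln(m/\delta))$ cuts, some point of the cube has been removed. Only a subgradient cut can do this, and the center of that cut has value at most $\Psi(z^*)+\delta\mu$.

Start the loop of $\mathrm{Center}$ from the best of $v$ and the evaluated centers, keeping the same $\Psi$. All iterates satisfy $\Psi\le\Psi(v)$. The proof of Lemma~\ref{lem:round} therefore still applies, and the iterates stay in $Z$. By Lemma~\ref{lem:step}, the loop takes at most $7$ full steps and $m+7$ drop steps.

Lemma~\ref{lem:count} with $N=m$ bounds the total number of calls by $O(n\ln(m/\eps))$. In each call, $\ln(m/\delta)=O(\ln(m/\eps))$. Multiplying these bounds proves the theorem.
\end{proof}

\section{Lower Bounds}

We first show that the term $n/\eps$ in Theorem~\ref{thm:one} is necessary. The argument is in the style of the lower bounds for sparsifiers of complete graphs \cite{BSS}. It allows arbitrary real weights.

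\begin{proposition}\label{prop:support}
Let $n\ge4$ and take the points $e_i+e_l$, $1\le i<l\le n$. Every design with $T(u)\le(1+\eps)T^*$ has at least $\frac1{48}\min\{n/\eps,n^2\}$ support points.
\end{proposition}
\begin{proof}
The uniform design has information matrix $((n-2)I+J)/\binom n2$, where $J$ is the all-ones matrix. Hence
\[
T^*\le\frac{n^2}2\Big(1+\frac1{n(n-2)}+\frac1{2n}\Big)\le\frac{n^2}2\Big(1+\frac1n\Big).
\]
View the support of $u$ as a graph with $k$ edges. Put $d=4k/n\ge4$ and $h=1/(2d)$. Call a vertex \emph{low} if its degree is at most $d$. At least $n/2$ vertices are low. Define $Y$ by
\[
Ye_i=(1+h/2)e_i-h\sum_{l\sim i}e_l\quad\text{for low }i,\qquad Ye_i=e_i\quad\text{otherwise}.
\]
For an edge $il$ with zero, one or two low ends, $\|Y(e_i+e_l)\|^2$ is at most
\[
2,\qquad(1+h/2)^2+(1-h)^2+(d-1)h^2,\qquad2(1-h/2)^2+4(d-1)h^2,
\]
respectively. All three are at most $2$, since $dh^2=h/2$. Also $\tr Y\ge n(1+h/4)$. Lemma~\ref{lem:dual} gives $T(u)\ge\frac{n^2}2\big(1+\frac n{16k}\big)$. Therefore
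\[
\frac n{16k}\le(1+\eps)(1+1/n)-1\le3\max\{\eps,1/n\}. \qedhere
\]
\end{proof}

The support size in Theorem~\ref{thm:one} is thus optimal up to a constant for $\eps\ge1/n$. For $1/n\le\eps\le1/\ln\ln n$, so is the iteration count, among methods that build their support one point per iteration.

Next we show that the data-independent bound of Theorem~\ref{thm:two} cannot be obtained by a better analysis of the away-step method of \cite{Ahi}. An \emph{exact step} replaces $u$ by the design of the form $(1-\tau)u+\tau e_j$, $\tau\in\R$, that minimizes $T$. Algorithm 2 of \cite{Ahi} takes such steps from the uniform design.

\begin{proposition}\label{prop:zigzag}
Let $K\ge40$ and
\[
x_1=(1,0,0),\quad x_2=(4/5,K,0),\quad x_3=(4/5,-K,0),\quad x_4=(0,0,3).
\]
From the uniform design, every sequence of exact steps needs more than $\log_{324}(K/40)$ steps to reach a $\frac15$-approximate optimal design.
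\end{proposition}
\begin{proof}
Put $s=u_2+u_3$, $p_2=u_2/s$, $p_3=u_3/s$, and $d=u_1+\frac{64}{25}sp_2p_3\le1$. Inverting $M(u)$ gives
\begin{gather*}
T=\frac1d+\frac{u_1+16s/25}{K^2sd}+\frac1{9u_4},\qquad d^2\alpha_1\ge1,\\
d^2\alpha_2=\frac{64}{25}p_3^2+\Big(\frac{u_1+32sp_3/25}{Ks}\Big)^2 ,
\end{gather*}
and symmetrically for $\alpha_3$. If $Ks\ge20$, the last square is at most $1/200$. Initially $T=100/57+2/K^2+4/9<9/4$, and $T$ never increases. Hence $d\ge4/9$, $u_4\ge4/81$ and $4/9\le d^2T\le9/4$ at all times.

We prove by induction that after $k\le\log_{324}(K/40)$ steps,
\[
s\ge\tfrac12\,324^{-k}\ge20/K\qquad\text{and}\qquad p_2,p_3\ge1/16 .
\]
This holds for $k=0$. A step multiplies $u_4$ by $1-\tau$ if $j\ne4$, and multiplies $d$ by $1-\tau$ if $j=4$. So $1-\tau\ge4/81$. At least one of $u_2,u_3$ is also multiplied by $1-\tau$, so $s$ shrinks by a factor of at most $324$.

Steps with $j\in\{1,4\}$ leave $p_2$ and $p_3$ unchanged. After a step with $j=2$, exactness gives $\alpha_2\le T$, with equality if $u_2>0$. The inequality implies $\frac{64}{25}p_3^2\le9/4$, that is, $p_2\ge1/16$. Equality then holds and implies $\frac{64}{25}p_3^2\ge4/9-1/200$, so $p_3\ge1/16$. The case $j=3$ is symmetric, and the induction is complete.

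At each of these iterates, $u_2$ and $u_3$ are positive and $\min\{p_2,p_3\}\le1/2$. Thus
\[
\min\{\alpha_2,\alpha_3\}\le\Big(\frac{16}{25}+\frac1{200}\Big)\alpha_1<\frac23\,\alpha_1 .
\]
A $\frac15$-approximate optimal design would have $\min\{\alpha_2,\alpha_3\}\ge\frac45T\ge\frac23\alpha_1$.
\end{proof}

\section{Conclusions}

Both kinds of approximate A-optimal design can be computed in a number of iterations bounded in terms of $n$ and $\eps$ alone. For $\eps$-primal feasibility, the bound equals the classical one for the D-criterion and is optimal for $\eps\ge1/n$ apart from the initialization term. For the two-sided conditions, exact Frank--Wolfe and away steps on $T$ are not enough, while regularized steps combined with rescaling are. We do not know whether the factor $\Lambda^2$ in Theorem~\ref{thm:two} can be removed. We have not studied rounding errors or tested the algorithms numerically.

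\end{document}
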